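# How Much Can a Reputation Be Exploited? Asymptotics of the Stochastic Control Value in Reputation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control problem that Dalkıran and Yüksel associate with reputation games. The strategic type of a long-lived player selects a policy, and short-lived players, who know the policy but not the type, best respond. We ask how far the value of this problem can exceed the Stackelberg payoff. Throughout, the stage game is finite and there are finitely many simple commitment types. The public signal depends only on the long-lived player's action, has full support, and is not completely uninformative, but it need not identify actions. We first show that the Fudenberg–Levine upper bound holds with error $O(1-\delta)$, in place of the $O(\sqrt{1-\delta})$ given by the usual relative entropy argument. We then compute the limit of the value, which is also the undiscounted value and in general depends on the prior. Finally, we determine the next term. It is $K\sqrt{1-\delta}+o(\sqrt{1-\delta})$, with $K\ge0$ given by scalar differential inequalities, except in an explicitly described case where it is asymptotic to an explicit multiple of $\sqrt{(1-\delta)\log(1/(1-\delta))}$. The value bounds every Nash equilibrium payoff from above, though it need not be one.

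## I. Introduction

A firm that is believed to be honest can profit from this belief in two ways. It can live up to it, and so obtain the benefits of commitment. It can also betray it, and earn more than commitment would allow until its customers find out. The first possibility is the main subject of the reputations literature. This paper measures the second.

Dalkıran and Yüksel [1] supply a natural object for this purpose. In their dynamic program, the state is the belief of the short-lived players, and the control is the stage strategy of the long-lived player, which enters the Bayes update. The program thus describes a leader in the space of policies whose type remains private. Under a full-rank condition on the signals, they conclude that the undiscounted value is the Stackelberg payoff for every prior. They remark that abusing a reputation is a phenomenon of discounting [1, Theorems IV.1 and V.2, Remark IV.1].

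How large is the gain from such abuse, and what becomes of it without the rank condition? We answer these questions under the assumptions of Section II.

### A. Related Literature

Commitment types go back to Kreps and Wilson [2] and Milgrom and Roberts [3]. Fudenberg and Levine [4], [5] derived payoff bounds for a patient player facing short-lived opponents, and Sorin [6] connected these to merging. The upper bound of [5], denoted by $\bar v$ below, does not depend on the prior. Gossner [7] gave a version for a fixed discount factor. Through Pinsker's inequality, it has error $O(\sqrt{(1-\delta)\log(1/\pi)})$, where $\pi$ is the probability of the strategic type. These are the best general upper bounds known to us, and they allow more general monitoring than we do. Cripps, Mailath, and Samuelson [8] show, under identifiability and further conditions, that false reputations disappear in equilibrium. Muthukumar and Sahai [9] bound a leader's gain over the Stackelberg payoff when the follower estimates a fixed mixed action from samples.

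Our methods owe much to zero-sum games with incomplete information. Splitting and non-revealing play are due to Aumann and Maschler [10]. The equation $\phi\phi''=-1$ and its Gaussian solution appear in the work of Mertens and Zamir [11], [12], and Neyman [13] bounds the variation of belief martingales by entropy. Sandomirskiy [14] proves that the total value of an almost-fair game is bounded when the uninformed player has a piecewise constant optimal strategy in the non-revealing game. This is the closest analogue of our Theorem III.1. These results do not apply directly here, because the short-lived players have their own payoffs and the commitment types cannot be controlled.

Gradual exploitation by an informed player is studied in continuous time by Anderson and Smith [15]. The deviation in Proposition VI.1(i) is the one behind the square root law of covert communication [16].

**Contributions of the paper.** (i) We show that the expected undiscounted sum of all gains over $\bar v$ is finite. Hence every Nash equilibrium pays at most $\bar v+O(1-\delta)$, and this rate is sharp. (ii) We compute the patient limit of the control value, which can be strictly below $\bar v$. We also find the exact condition on the signals under which this limit is the Stackelberg payoff for all payoff functions. (iii) We determine the second-order term of the control value, with no genericity assumption. (iv) We give an example in which every Nash equilibrium exceeds the patient limit by a term of order $\sqrt{1-\delta}$.

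Section II contains the model and an example. Section III proves (i). Section IV reduces the control problem to scalar problems, from which Sections V and VI derive the remaining results.

## II. The Model

A long-lived player (Player 1) faces a sequence of short-lived players (Player 2s), as in [1].

**The stage game.** Player 1 chooses $a\in\mathbb A^1$, and a public signal $s\in\mathbb S$ is drawn from $\rho(\cdot|a)$. Player 2 sees this signal and all earlier ones, and chooses $a^2\in\mathbb A^2$. The payoffs are $u^1(a,a^2)$ and $u^2(a,a^2)$. All these sets are finite. Player 1 may also receive private signals about past play, which will not matter. The following assumption is maintained throughout.

**Assumption II.1.** We have $\rho(s|a)>0$ for all $s,a$, and the distributions $\rho(\cdot|a)$ are not all equal.

**The information structure.** Player 1 is either the strategic type $\omega^n$ or a member of a finite nonempty set $\hat\Omega\subset\Delta(\mathbb A^1)$ of commitment types. Each commitment type repeats its mixed action forever. The prior $\mu$ has full support, and $\pi=\mu(\omega^n)$.

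**The value.** Let
$$V_\delta=\sup\ \mathbb E_{\omega^n}\Big[(1-\delta)\sum_{t\ge0}\delta^tu^1(a_t,a^2_t)\Big],$$
where the supremum is over strategy profiles in which every Player 2 best responds. This is the control problem of [1, Section III], with randomized controls and with ties broken in favor of Player 1. Define $V_{\rm av}$ likewise, using the limit inferior of the expected average payoffs. Every Nash equilibrium payoff of $\omega^n$ is at most $V_\delta$. We use no other relation between $V_\delta$ and equilibria.

**Two benchmarks.** For $y\in\mathbb R_+^{\mathbb A^1}$ and a *rule* $b:\mathbb S\to\mathbb A^2$, write
$$|y|=\sum_ay(a),\qquad \rho y=\sum_ay(a)\rho(\cdot|a),\qquad U(y,b)=\sum_{a,s}y(a)\rho(s|a)u^1(a,b(s)).$$
Let $\mathcal C_b$ be the polyhedral cone of those $y$ against which $b$ maximizes the corresponding expression for $u^2$.

Let $\mathbb A_0$ be the union of the supports of the commitment types. Let $\mathbb B$ consist of the rules whose cone contains a vector that is positive on $\mathbb A_0$. No commitment type is ever ruled out, so only these rules can be used, and from now on $b\in\mathbb B$. Their cones are closed and cover the positive vectors, so they cover $\mathbb R_+^{\mathbb A^1}$.

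With $\alpha,\alpha'$ ranging over mixed actions, set
$$v^*=\max\{U(\alpha,b):\alpha\in\mathcal C_b\},\qquad \bar v=\max\{U(\alpha,b):\alpha'\in\mathcal C_b,\ \rho\alpha=\rho\alpha'\}.$$
These are the Stackelberg payoff and the Fudenberg–Levine bound. They coincide under the rank condition, which says that $\alpha\mapsto\rho\alpha$ is injective. A pair $(\alpha,b)$ attaining $v^*$ is a *Stackelberg pair*.

We write $\varepsilon=1-\delta$ and $\ell=\log(1/\varepsilon)$. From Section IV on, estimates are for sufficiently small $\varepsilon$, and $C$ denotes a constant that does not depend on $\varepsilon$.

### A. Motivating Example: A Firm That Can Fake Quality

A firm makes a (H)igh quality, (F)ake, or (L)ow quality product. Products $H$ and $F$ pass a public test with probability $4/5$, and $L$ passes with probability $2/5$. After the test, a consumer decides whether to buy. Both parties get $0$ if he does not. If he does, the payoffs are as follows, where $0\le g<1$.

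| | $H$ | $F$ | $L$ |
|---|---|---|---|
| Firm | $-2$ | $g$ | $1+g$ |
| Consumer | $1$ | $-1$ | $-1$ |

The only commitment type plays $H$. A sale requires a posterior of at least $1/2$ on $H$, which makes it unprofitable when beliefs are correct. Hence $v^*=0$. Taking $\alpha'=\frac34H+\frac14L$ and $\alpha=\frac34F+\frac14L$ shows that $\bar v\ge g+\frac14$.

Suppose that $g>0$ and that the prior odds $x=\pi/(1-\pi)$ are below $1$. The strategic firm can earn $g$ forever by faking. It can earn more by occasionally producing $L$, but this moves the odds. We will show that
$$V_\delta=g+\frac{\mathcal I(x)}{x}\sqrt{\frac{1-\delta}{2}}+o(\sqrt{1-\delta}),\tag{1}$$
where $\mathcal I(x)$ is the standard normal density evaluated at its $x$-quantile.

## III. An Upper Payoff Bound with Linear Error

A prediction error of size $\eta$ can yield a gain of order $\eta$ while revealing information of order only $\eta^2$. This is the source of the square root in the bound of [7]. However, the prediction of Player 2 is an average over the types. We use this to show that gains over $\bar v$ are at most proportional to the information revealed.

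Let $\mathrm{Ent}(\mu)$ be the entropy of the prior. Let $g_t$ be the expected stage-$t$ payoff of $\omega^n$ given the earlier signals.

**Theorem III.1.** *There is a constant $C_0$, depending only on the stage game and $\hat\Omega$, such that whenever Player 2s best respond,*
$$\mathbb E_{\omega^n}\sum_{t\ge0}(g_t-\bar v)^+\le C_0\frac{\mathrm{Ent}(\mu)}{\pi}.$$
*Consequently $V_\delta\le\bar v+C_0(1-\delta)\mathrm{Ent}(\mu)/\pi$ for every $\delta$.*

**Proof.** The functions $G_b(q)=\max\{U(\alpha,b):\rho\alpha=q\}$ are concave and piecewise linear on $\rho(\Delta(\mathbb A^1))$. Let $M$ be a common Lipschitz constant for the $\ell^1$ norm. Let $\gamma$ be the smallest positive number of the form $\bar v-G_b(\rho\hat\omega)$ with $\hat\omega\in\hat\Omega$, or $1$ if there is none.

Fix a public history $h$ and a best-response rule $b$. Let $p$ be the posterior, $q_\omega$ the law of the next signal under type $\omega$, and $\bar q=\sum_\omega p_\omega q_\omega$. Regard $Y_\omega=\bar v-G_b(q_\omega)$ as a random variable under $p$. By concavity, its mean satisfies $m\ge\bar v-G_b(\bar q)\ge0$. We claim that
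$$p_{\omega^n}Y_{\omega^n}^-\le(4/\gamma)\operatorname{Var}(Y).$$
We may assume $Y_{\omega^n}<0$, and then $Y$ takes no value in $(0,\gamma)$. If $m\le\gamma/2$, then $Y^+\le(4/\gamma)(Y-m)^2$, and the claim follows from $\mathbb EY^-\le\mathbb EY^+$. If $m>\gamma/2$, it follows from $(Y_{\omega^n}-m)^2\ge4mY^-_{\omega^n}$.

By Pinsker's inequality,
$$\operatorname{Var}(Y)\le M^2\sum_\omega p_\omega\|q_\omega-\bar q\|_1^2\le2M^2I(\omega;s_t\mid h),$$
where $I$ is mutual information. Since $g_t$ is at most the largest $G_b(q_{\omega^n})$ over best responses $b$, we obtain
$$p_{\omega^n}(g_t-\bar v)^+\le(8M^2/\gamma)\,I(\omega;s_t\mid h).$$
Average over $h$ and sum over $t$. By the chain rule, the mutual informations add up to at most $\mathrm{Ent}(\mu)$. ∎

*Remark III.1.* The proof does not need Assumption II.1, provided $\mathbb B$ is replaced by any set containing the rules that Player 2s use.

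## IV. Reduction to Scalar Controlled Markov Chains

Group the commitment types into *classes* according to their signal distributions. Class $c$ has prior mass $m_c$, prior-weighted average action $\alpha_c$, and signal distribution $q_c=\rho\alpha_c$. Let $P_c$ be the law of i.i.d. signals drawn from $q_c$, and $\mathbb E_c$ the corresponding expectation.

### A. Strategies as Flows

A *flow* rooted at a public history $h_0$ assigns a vector $w(h)\in\mathbb R_+^{\mathbb A^1}$ to every continuation $h$ of $h_0$, so that $|w(hs)|=(\rho w(h))(s)$. Its *mass* is $|w(h_0)|$. A flow of positive mass is nonzero at every $h$.

Class $c$ generates the flow $m_cP_c(h)\alpha_c$. A strategy of $\omega^n$ generates the flow $y(h)(a)=P(\omega^n,h,a)$, of mass $\pi$. Every such flow arises from a strategy, namely playing $y(h)/|y(h)|$. With $t(h)$ denoting the length of $h$, we therefore have
$$\pi V_\delta=\sup\Big\{\varepsilon\sum_h\delta^{t(h)}U(y(h),b(h)):\ y(h)+\sum_cm_cP_c(h)\alpha_c\in\mathcal C_{b(h)}\text{ for all }h\Big\}.$$

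Best responses are discontinuous, so even a very unlikely type can upset a plan. The next lemma shows that a small reserve of the strategic type can cancel its effect.

**Lemma IV.1.** *There is a constant $\Gamma_0$ with the following property. Let $w,e$ be flows rooted at $h_0$, where $w$ has positive mass, $w(h)\in\mathcal C_{b(h)}$ for all $h$, and $e$ is supported on $\mathbb A_0$. Given $R>0$, call $h$ safe if*
$$\Gamma_0\sum_{h_0\preceq h'\preceq h}\frac{|e(h')|}{|w(h')|}\le R.$$
*For every $k_0\ge R|w(h_0)|+|e(h_0)|$ there is a flow $k\ge e$ of mass $k_0$ such that $w(h)+k(h)\in\mathcal C_{b(h)}$ at all safe $h$. The sum of $|w(h)|$ over the unsafe histories $t$ steps after $h_0$ is at most $\Gamma_0(t+1)|e(h_0)|/R$.*

**Proof.** See the Appendix.

### B. Controlled Markov Chain Construction

For each class $c$ we define a scalar problem, in which the signals have law $P_c$.

- **The state** $x\ge0$ is the odds of $\omega^n$ against class $c$.
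- **The controls** at $x$ are the pairs $(y,b)$ with $y\ge0$, $|y|=x$, and $y+\alpha_c\in\mathcal C_b$.
- **The transition** after signal $s$ is to $x+\xi_y(s)$, where $\xi_y(s)=(\rho y)(s)/q_c(s)-|y|$.
- **The per-stage reward** is $U(y,b)$.

Let $J_c(x)=\sup\varepsilon\,\mathbb E_c\sum_t\delta^tU(y_t,b_t)$ be the value from state $x$. Under every policy, the state $X_t$ is a nonnegative martingale. Write
$$d(y)=(\mathbb E_c\,\xi_y^2)^{1/2},$$
and call a control *silent* if $d(y)=0$.

**Lemma IV.2.** *(i) If $0\le x_-<x_+\le\varepsilon^{-4}$, $\theta\in[0,1]$, and $x=(1-\theta)x_-+\theta x_+$, then*
$$J_c(x)\ge(1-\theta)J_c(x_-)+\theta J_c(x_+)-C\varepsilon\ell(1+x).$$
*(ii) $J_c(\varepsilon^{-4})\ge(v^*-C\varepsilon)\varepsilon^{-4}$.*

**Lemma IV.3.** *(i) If $J_c(x)\le a_c+\nu x$ for all $c$ and all $x\ge0$, then*
$$\pi V_\delta\le\nu\pi+\sum_cm_ca_c+C(1+|\nu|)\varepsilon\ell.$$
*(ii) If $x_c\ge0$ and $\sum_cm_cx_c=\pi$, then $\pi V_\delta\ge\sum_cm_cJ_c(x_c)-C\varepsilon\ell$.*

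**Proofs.** See the Appendix.

Thus, up to $O(\varepsilon\ell)$, the strategic type divides his probability among the classes and then solves a scalar problem in each.

## V. The Undiscounted Value and the Arbitrarily Patient Long-lived Player

For $\lambda\ge v^*$ define
$$\psi_c(\lambda)=\max\{U(y,b)-\lambda|y|:(y,b)\text{ is a silent control of class }c\text{ at some state}\},$$
$$v(\mu)=\min_{\lambda\ge v^*}\Big\{\lambda+\frac1\pi\sum_cm_c\psi_c(\lambda)\Big\}.\tag{2}$$
For each $b$, the maximization is a linear program. It is bounded, because every control satisfies
$$U(y,b)-v^*|y|\le v^*-U(\alpha_c,b).\tag{3}$$
Hence $\psi_c$ is a maximum of finitely many affine functions of $\lambda$, one for each vertex. Taking $y=0$ shows that $\psi_c\ge0$.

One can read $\lambda$ as the price of the strategic type's probability, and $\psi_c$ as the rent from hiding behind one unit of class $c$.

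**Theorem V.1.** *We have $V_{\rm av}=v(\mu)$, and*
$$v(\mu)-C\varepsilon\ell\ \le\ V_\delta\ \le\ v(\mu)+C\sqrt{\varepsilon\ell}.$$

**Proof.** See the Appendix.

Together with Theorem III.1, this gives $v^*\le v(\mu)\le\bar v$. Both inequalities are strict in the motivating example when $g>0$. We can now say exactly how much of the rank condition is needed to rule out permanent abuse.

**Corollary V.1.** *Fix $\rho$, $\hat\Omega$, and $\mu$. Then $v(\mu)=v^*$ for every finite $\mathbb A^2$ and all $u^1,u^2$ if and only if each $\hat\omega\in\hat\Omega$ is the only mixed action with signal distribution $\rho\hat\omega$.*

**Proof.** By (2), $v(\mu)=v^*$ if and only if $\psi_c(v^*)=0$ for all $c$. Under the stated condition, a silent control has $y=|y|\alpha_c$. Then $\alpha_c\in\mathcal C_b$, and so $U(y,b)\le v^*|y|$.

If the condition fails, there are $c$ and $\alpha\ne\alpha_c$ with $\rho\alpha=q_c$. Choose $f:\mathbb A^1\to[0,1]$ with $\Delta=f\cdot(\alpha-\alpha_c)>0$, and an integer $n>4/\Delta$. Let
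$$\mathbb A^2=\{0,\tfrac1n,\dots,1\},\qquad u^1=f(a)-a^2,\qquad u^2=-(f(a)-a^2)^2.$$
A best response is within $1/n$ of the posterior mean of $f$. Hence $v^*\le1/n$, while the silent control with $y=\alpha$ earns at least $\Delta/2-1/n>1/n$. ∎

## VI. The Second-Order Term

### A. The General Result

From now on, $\lambda$ is the largest minimizer in (2). For a control of class $c$, let
$$r(y,b)=U(y,b)-\lambda|y|-\psi_c(\lambda)$$
be its *excess reward*. This is nonpositive for silent controls. With $y$ ranging over the vectors for which $(y,b)$ is a control, define
$$T_{c,b}=\{|y|:d(y)=0,\ r(y,b)=0\},\qquad \kappa_{c,b}=\sup_{d(y)>0}\frac{r(y,b)^+}{d(y)},$$
$$\kappa_c(x)=\max\{\kappa_{c,b}:x\in T_{c,b}\}.$$
Empty suprema and maxima are $0$. Each $T_{c,b}$ is a closed interval, possibly empty, so $\kappa_c$ is a step function. It measures the gain available per unit of movement in the odds.

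Let $\underline x_c$ and $\bar x_c$ be the infimum and supremum of $\bigcup_bT_{c,b}$. Put $I_c=[\underline x_c,\bar x_c]$ if $\lambda>v^*$, and $I_c=[\underline x_c,\infty)$ if $\lambda=v^*$.

Call $b$ *resonant* for $c$ if $\lambda=v^*$ and some Stackelberg pair $(\alpha,b)$ has $\rho\alpha=q_c$. Adding a nonnegative multiple of $\alpha$ to $y$ then turns a control $(y,b)$ into another control with the same $r$ and $\xi$. Such a control remains available however large the odds become.

**Lemma VI.1.** *(i) $T_{c,b}$ is unbounded if and only if it is nonempty and $b$ is resonant for $c$.*

*(ii) We have $\sum_cm_c\underline x_c<\pi$, and the set $\mathcal X=\{(x_c):x_c\in I_c,\ \sum_cm_cx_c=\pi\}$ is nonempty.*

*(iii) Each $\kappa_{c,b}$ is finite. If $T_{c,b}$ is empty, then $d(y)$ is bounded away from zero on the controls with $r(y,b)>0$.*

**Proof.** See the Appendix.

Two constants describe the resonant rules:
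$$\kappa^*=\max\{\kappa_{c,b}:T_{c,b}\text{ is unbounded}\},\qquad \beta_c=\Big(2\int_0^\infty\Lambda_c(p)\,dp\Big)^{1/2}.$$
Here $\Lambda_c(p)$ is the supremum of $2(r(y,b)-p)^+/d(y)^2$ over controls with $d(y)>0$, $b$ resonant, and $T_{c,b}$ empty. By (3) and Lemma VI.1(iii), $\Lambda_c$ is nonincreasing and Lipschitz on $[0,\infty)$, and vanishes for large $p$. If no Stackelberg action has the signal distribution of a commitment type, then $\kappa^*=\beta_c=0$.

Let $\mathcal F_c$ be the set of continuous concave functions $\phi:I_c\to[0,\infty)$ such that
$$-2\phi\phi''\ge\kappa_c^2\quad\text{almost everywhere},\tag{4}$$
and, when $\lambda=v^*$, also $\phi'\ge\beta_c$.

**Theorem VI.1.** *(i) If $\kappa^*=0$, then each $\mathcal F_c$ has a least element $\phi_c$, and*
$$V_\delta=v(\mu)+K\sqrt{1-\delta}+o(\sqrt{1-\delta}),\qquad K=\frac1\pi\max_{(x_c)\in\mathcal X}\sum_cm_c\phi_c(x_c).$$
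*(ii) If $\kappa^*>0$, then*
$$V_\delta-v(\mu)\ \sim\ \kappa^*\Big(1-\frac1\pi\sum_cm_c\underline x_c\Big)\sqrt{\frac{1-\delta}{2}\log\frac1{1-\delta}}.$$

**Proof.** See the Appendix.

*Remark VI.1.* The function $\phi_c$ can be identified by solving a boundary value problem. Suppose that $\phi\in\mathcal F_c$ has a locally absolutely continuous derivative in the interior of $I_c$ and satisfies (4) with equality. Suppose also that it vanishes at the finite endpoints of $I_c$, and eventually has slope $\beta_c$ if $I_c$ is unbounded. Then $\phi=\phi_c$.

Indeed, on a component of $\{\phi_c<\phi\}$, inequality (4) makes $\phi_c-\phi$ concave. This difference vanishes at the finite ends of the component, and is eventually nondecreasing if the component is unbounded. It therefore cannot be negative.

### B. The Motivating Example Revisited

In the example, $d(y)=y(L)$ and $\psi(\lambda)=(g-\lambda)^+$. Thus $v(\mu)=g\min\{1,1/x\}$. Let $x<1$, so that $\lambda=g$. The rule "always buy" has $r=y(L)-(2+g)y(H)$, and hence $T=[0,1]$ and $\kappa=1$.

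If $g>0$, all other rules have empty $T$. Since $\mathcal I\mathcal I''=-1$, Remark VI.1 gives $\phi=\mathcal I/\sqrt2$, which proves (1).

If $g=0$, the only resonant rule is "never buy", which has $T=[1,\infty)$ and $\kappa=0$. The two remaining rules have $T=\{1\}$. So $\kappa^*=\beta=0$, and $\phi(x')=\sqrt2\,\mathcal I(\min\{x',1\}/2)$. Hence $K=\sqrt2\,\mathcal I(x/2)/x$.

Finally, let $g=0$ and change the consumer's payoff from buying $F$ to $0$. Then $v(\mu)=0$, and "always buy" has $T=[0,\infty)$ and $\kappa=1$. No other rule is part of a silent control. Part (ii) gives $V_\delta\sim\sqrt{\varepsilon\ell/2}$ for every prior. The upper estimate in Theorem V.1 is therefore sharp.

The rates $\sqrt\varepsilon$ and $\varepsilon$ also occur in equilibrium.

**Proposition VI.1.** *Consider the example of Section II-A with $g=0$ and $x<1$.*

*(i) Every Nash equilibrium pays $\omega^n$ at least $(1-x)^2\sqrt{1-\delta}/13$, although $v(\mu)=0$.*

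*(ii) If action $F$ is removed, then $\bar v=0$, and every Nash equilibrium pays $\omega^n$ at least $1-\delta^n$ whenever $3^nx<1$.*

**Proof.** A consumer buys whenever the equilibrium odds, updated by his own signal, are below $1$.

(i) Let $N=\lceil1/\varepsilon\rceil$. By the maximal inequality for nonnegative martingales, the odds stay below $1$ during the first $N$ periods with $P_c$-probability at least $1-x$. Let the firm deviate by playing $L$ with probability $\theta=(1-x)\sqrt\varepsilon/2$ and $F$ otherwise, independently across periods.

The law of the first $N$ signals then has relative entropy at most $N\theta^2$ with respect to $P_c$. By Pinsker's inequality, the above event keeps probability at least $(1-x)/2$. Given the signals, $L$ has probability at least $\theta/2$ in each period. All stage payoffs are nonnegative, so the deviation earns at least $(1-e^{-1})\theta(1-x)/4$.

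(ii) The rank condition now holds. One signal multiplies the odds by at most $3$. Always playing $L$ therefore earns $1$ in each of the first $n$ periods, and at least $0$ afterwards. ∎

With one commitment type, $\mathrm{Ent}(\mu)/\pi\le1+\log(1/\pi)$. In that case part (ii) shows that Theorem III.1 has the right order both in $1-\delta$ and as $\pi\to0$.

## VII. Conclusion

We have expanded the value of the reputation control problem to second order, for finite games with finitely many simple commitment types and informative full-support signals. Under the rank condition, the total gain over the Stackelberg payoff is bounded. Without it, a reputation can be exploited permanently, and gradual detectable cheating can add a further term whose coefficient we have characterized. Our upper bounds apply to all Nash equilibria. We have not determined when equilibria approach $v(\mu)$, nor the exact order of the remainder when $K=0$.

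## Appendix

We subtract a constant from $u^1$ so that $v^*=0$, and we drop the index $c$ when the class is fixed. Note that $|J(x)|\le Cx$ and $|\xi_y|\le Cd(y)$. There is also a constant $\Gamma\ge1$ with $0\le|y|+\xi_y\le\Gamma|y|$.

For concave $\Psi$, write
$$D\Psi(y)=\Psi(|y|)-\mathbb E_c\Psi(|y|+\xi_y)\ge0.$$
If $-\Psi''\ge a$ on an interval containing all the points $|y|+\xi_y(s)$, then $D\Psi(y)\ge a\,d(y)^2/2$.

### A. Proof of Lemma IV.1

For each $b$, choose a mixed action $\gamma_b\in\mathcal C_b$ that is positive on $\mathbb A_0$. Choose $\Gamma_0$ so that $\Gamma_0\gamma_b\ge1$ on $\mathbb A_0$ for all $b$. We define $k$ recursively, the mass $|k(h)|$ being determined by the previous step. At a safe $h$, put
$$k(h)=\Gamma_0|e(h)|\,\gamma_{b(h)}+\big(|k(h)|-\Gamma_0|e(h)|\big)\frac{w(h)}{|w(h)|}.$$
By induction, at safe histories,
$$\frac{|k(h)|}{|w(h)|}\ge R-\Gamma_0\sum_{h_0\preceq h'\prec h}\frac{|e(h')|}{|w(h')|}.$$
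So both coefficients are nonnegative, which gives $k(h)\in\mathcal C_{b(h)}$ and $k(h)\ge e(h)$.

At an unsafe $h$, choose any $k(h)\ge e(h)$ of the required mass. This is possible because $k\ge e$ at the parent of $h$, or because $k_0\ge|e(h_0)|$ at the root.

Finally, weight the sum in the definition of safety by $|w(h)|$ and add over the histories at depth $t$. The result is $(t+1)|e(h_0)|$, so the last assertion is Markov's inequality. ∎

### B. Proof of Lemma IV.2

(i) We may assume $x_-<x<x_+$. Choose an action $a$ with $\rho(\cdot|a)\ne q_c$. At a state $X\in(x_-,x_+)$, use $y=X((1-\eta)\alpha_c+\eta a)$, with the largest $\eta\le1$ that keeps every next state in $[x_-,x_+]$. Let $\tau$ be the hitting time of $\{x_-,x_+\}$. We call this policy *splitting*.

If $\eta=1$, the next state $X'$ satisfies $\mathbb E_c\sqrt{X'}=\sqrt X\sum_s\sqrt{q_c(s)\rho(s|a)}$. If $\eta<1$, some signal leads to an endpoint. By the Cauchy–Schwarz inequality, the other signals then contribute at most $\sqrt{X(1-\min_sq_c(s))}$ to $\mathbb E_c\sqrt{X'}$. Hence $\mathbb E_c[\sqrt{X_t};\tau>t]\le\vartheta^t\sqrt x$ for a constant $\vartheta<1$, and
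$$S:=\sum_t\mathbb E_c[X_t;\tau>t]\le\sum_t\min\{x,\vartheta^t\sqrt{xx_+}\}\le Cx\Big(1+\log\frac{x_+}x\Big)\le C\ell(1+x).$$

On $\{\tau=\infty\}$ we have $X_t\to0$ almost surely, which requires $x_-=0$. The bounded martingale $X_t$ thus converges to $x_+$ with probability $\theta$, and to $x_-$ otherwise. Continue nearly optimally after $\tau$, and recall that $J(0)=0$. The rewards before $\tau$ cost at most $C\varepsilon S$. The delay costs at most $C\varepsilon\,\mathbb E_c[\tau X_\tau;\tau<\infty]\le C\varepsilon S$.

(ii) Let $(\alpha,b)$ be a Stackelberg pair, and let $w$ be the flow of mass $\varepsilon^{-4}/(1+\varepsilon)$ that repeats $\alpha$. Apply Lemma IV.1 with $e(h)=P_c(h)\alpha_c$, $R=\varepsilon$, and $k_0=\varepsilon|w(\emptyset)|+1$. Then $(w+k-e)/P_c$ defines a policy from the state $\varepsilon^{-4}$, which can use $b$ at safe histories.

Against $b$, the flow $w$ earns $0$. The flow $k-e$ has mass at most $\varepsilon^{-3}$. At each depth $t\le\varepsilon^{-2}$, the unsafe histories have $w$-mass at most $C\varepsilon^{-3}$. Later periods have total discount weight at most $\varepsilon$. Hence $J(\varepsilon^{-4})\ge-C\varepsilon^{-3}$. ∎

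### C. Proof of Lemma IV.3

Assign each history $h$ of length $t_0$ to a class $c(h)$ that maximizes $P_c(h)$. For a suitable $t_0=O(\ell)$,
$$\sum_h\sum_{c\ne c(h)}P_c(h)\le\sum_{c\ne c'}\Big(\sum_s\sqrt{q_c(s)q_{c'}(s)}\Big)^{t_0}\le\varepsilon^4.\tag{5}$$
On the continuations of $h$, let $e$ be the sum of the flows of the classes other than $c(h)$. Ignoring the first $t_0$ periods and the factor $\delta^{t_0}$ changes payoffs by $O(\varepsilon\ell)$.

(i) Let $y$ be the flow of $\omega^n$, and let $c=c(h)$. After $h$, the vectors $(y+e)/(m_cP_c)$ and the rules of Player 2s form a policy in the problem of class $c$. The continuation payoff of $y$ from $h$ is therefore at most
$$m_cP_c(h)a_c+\nu\big(|y(h)|+|e(h)|\big)+C|e(h)|.$$
Sum over $h$, using (5) and $a_c\ge J_c(0)=0$.

(ii) Let $x_c'=(1-\varepsilon/\pi)x_c$. Splitting between $0$ and $x_c$ gives $J_c(x_c')\ge J_c(x_c)-C\varepsilon\ell$.

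Let *group* $c$ consist of class $c$ and a mass $m_cx_c'$ of the strategic type. The groups have total mass $1-\varepsilon$. Divide the remaining mass $\varepsilon$ among them as reserves, in proportion to their sizes. For $t_0$ periods, the strategic part of group $c$ and its reserve play $\alpha_c$.

After $h$, with $c=c(h)$, take an $\varepsilon$-optimal policy $(y_t,b_t)$ for $J_c(x_c')$, and let $w=m_cP_c\cdot(y_t+\alpha_c)$. Let $k_0$ be the total probability of $h$ minus $|w(h)|$. Then $k_0\ge\varepsilon|w(h)|+|e(h)|$, so Lemma IV.1 applies with $R=\varepsilon$. Give the strategic type the flow
$$(w-m_cP_c\alpha_c)+(k-e).$$
Player 2s then face $w+k$, and can follow the rules $b_t$ at safe histories.

By (5), the flows $k$ have total mass $O(\varepsilon)$. The unsafe histories also have total $w$-mass $O(\varepsilon)$ at each depth up to $\varepsilon^{-2}$, and later periods have weight at most $\varepsilon$. The histories assigned to $c$ have $P_c$-probability at least $1-\varepsilon^4$. The payoff is thus at least $\sum_cm_cJ_c(x_c')-C\varepsilon\ell$. ∎

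### D. Proof of Lemma VI.1

(i) If $T_{c,b}$ is unbounded, the polyhedron defining it has a recession direction $\alpha\in\Delta(\mathbb A^1)$. This satisfies $\alpha\in\mathcal C_b$, $\rho\alpha=q_c$, and $U(\alpha,b)=\lambda$. Since $U(\alpha,b)\le0\le\lambda$, the rule is resonant. The converse follows by adding multiples of $\alpha$.

(ii) The right derivative of $\psi_c$ at $\lambda$ is $-\underline x_c$. If $\lambda>0$, its left derivative is $-\bar x_c$. As $\lambda$ is the largest minimizer of a piecewise linear function, $\pi>\sum_cm_c\underline x_c$. If $\lambda>0$, then also $\pi\le\sum_cm_c\bar x_c$.

(iii) Fix $b$. The largest $r$ compatible with a given vector $\xi_y$ is a concave piecewise linear function of that vector. It is defined on a closed polyhedron and is bounded above. If $0$ is outside its domain, then $d$ is bounded away from zero. Otherwise its value at $0$ is nonpositive, and is negative when $T_{c,b}$ is empty. Both claims follow because the function is Lipschitz. ∎

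### E. Proof of Theorem V.1

Since $X_t$ is a martingale,
$$W(x):=J(x)-\lambda x-\psi(\lambda)=\sup\ \varepsilon\,\mathbb E_c\sum_t\delta^tr(y_t,b_t).$$

*Lower bound.* Repeating a silent control gives $W\ge0$ on $\bigcup_bT_b$. Apply Lemma IV.2 with endpoints $\underline x,\bar x$ if $\lambda>0$, and with endpoints $\underline x,\varepsilon^{-4}$ if $\lambda=0$. This yields
$$W(x)\ge-C\varepsilon\ell(1+x)\qquad\text{for }x\in I,\ x\le\varepsilon^{-4}.\tag{6}$$
Now apply Lemma IV.3(ii) at any point of $\mathcal X$.

*Upper bound.* By (3) and Lemma VI.1(iii), $r\le C\min\{d,1\}$. Let $N=\varepsilon^{-1/2}$. Since $P_c(X_t>N)\le x/N$, the periods with $X_t>N$ contribute at most $Cx\sqrt\varepsilon$ to $W(x)$.

Define $G$ by $G(0)=0$ and $G'(x)=\log^+\frac{1+\Gamma N}{1+x}$. Then $0\le G(x)\le C\ell x$, and $DG(y)\ge d(y)^2/(2\Gamma(1+|y|))$ when $|y|\le N$. Telescoping gives
$$\mathbb E_c\sum_t1_{\{X_t\le N\}}\frac{d(y_t)^2}{1+X_t}\le C\ell x.$$
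By the Cauchy–Schwarz inequality, the periods with $X_t\le N$ contribute at most $C\varepsilon\sqrt{(1+x)/\varepsilon}\,\sqrt{\ell x}$. So $W(x)\le C\sqrt{\varepsilon\ell}\,(1+x)$, and Lemma IV.3(i) applies.

*The undiscounted value.* For a bounded sequence, the limit inferior of the averages is at most that of the discounted averages. Hence $V_{\rm av}\le v(\mu)$.

For the converse, fix $R\in(0,\pi)$ and an integer $n$. Take $(x_c)\in\mathcal X$ if $\lambda>0$, and $x_c=\underline x_c$ if $\lambda=0$. Form groups as in Appendix C, with $R$ in place of $\varepsilon$. If $\lambda=0$, add one purely strategic group of mass $(1-R/\pi)(\pi-\sum_cm_cx_c)$, with its proportional reserve. This group plays a Stackelberg action, except in every $n$th period. In those periods it plays a fixed mixed action whose signal distribution is none of the $q_c$.

After time $t_0$, group $c$ splits between $0$ and $x_c$. From $x_c$ it splits between $\underline x_c$ and $\bar x_c$ if necessary, and then it repeats a silent control with $r=0$. Its odds stay bounded, and the stage payoff of its strategic part tends to $(1-R/\pi)m_c(\psi_c(\lambda)+\lambda x_c)$.

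The flow of each group $j$ thus satisfies $|w_j(h)|\le CP_j(h)$, where $P_j$ is $P_c$ or the signal law of the added group. Assign each history of length $t_0$ to a group maximizing $P_j(h)$, and apply Lemma IV.1 as before. As $t_0\to\infty$, the misassigned mass tends to zero, and
$$\sum_{t(h)\ge t_0}\sqrt{|e(h)||w(h)|}\le C\sum_{j\ne j'}\sum_{t(h)\ge t_0}\sqrt{P_j(h)P_{j'}(h)}\longrightarrow0.$$
A path along which $\sum\sqrt{|e|/|w|}\le\sqrt{R/\Gamma_0}$ is safe forever. By Markov's inequality, the $w$-mass of the other paths tends to zero. Hence $\pi V_{\rm av}\ge\pi v(\mu)-C(R+1/n)$. Let $R\to0$ and $n\to\infty$. ∎

### F. Proof of Theorem VI.1

**Step 1: A verification inequality.** Suppose that $\Psi$ is concave and Lipschitz on $[0,\infty)$, and that every control satisfies
$$r(y,b)\le\Psi(|y|)+\frac\delta\varepsilon D\Psi(y).\tag{7}$$
Then $\varepsilon r(y_t,b_t)\le\Psi(X_t)-\delta\,\mathbb E_c[\Psi(X_{t+1})\mid y_t]$, and summing gives $W\le\Psi$.

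We will prove (7) for small $\varepsilon$ by contradiction. A *failing sequence* consists of numbers $\varepsilon_i\to0$ and controls $(y_i,b)$, with a fixed $b$, that violate (7). Write $x_i=|y_i|$, $d_i=d(y_i)$, and $r_i=r(y_i,b)$. Passing to a subsequence, either $y_i$ converges or $x_i\to\infty$. By (3), $r_i\le C-\lambda x_i$.

**Step 2: Large odds when $\lambda=0$.** Let $f_0$ solve
$$f_0''=-\Lambda(f_0),\qquad f_0(0)=0,\qquad f_0'(0)=\beta.$$
Then $(f_0')^2=2\int_{f_0}^\infty\Lambda$. So $f_0$ is concave and nondecreasing, and tends to the first zero of $\Lambda$. That zero is the supremum of $r^+$ over the controls defining $\Lambda$. Fix $\eta>0$, put $f(z)=f_0(z)+\eta(1-e^{-z})$, and suppose that
$$\Psi(x)=f(\sqrt\varepsilon x)+\eta\sqrt\varepsilon\log(1+x)+\Psi_1(x),\tag{8}$$
where $\Psi_1$ is concave and $\Psi_1\ge-C\sqrt\varepsilon$ on $I$.

*Claim.* If a failing sequence has $x_i\to\infty$, then $r_i>0$ eventually, $d_i/x_i\to0$, and $T_b$ is unbounded.

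Eventually $\Psi(x_i)>0$, so $r_i>0$. The logarithmic term gives
$$C\ge r_i>\frac{\delta_i\,\eta\,d_i^2}{2\sqrt{\varepsilon_i}\,(1+\Gamma x_i)^2},$$
so $d_i/x_i\to0$. A limit point $\alpha$ of $y_i/x_i$ therefore satisfies $\alpha\in\mathcal C_b$, $\rho\alpha=q_c$, and $U(\alpha,b)\ge0$. Thus $b$ is resonant.

Suppose that $T_b$ is empty. Then $d_i$ is bounded away from zero. Put $z_i=\sqrt{\varepsilon_i}x_i$. Since $f(z_i)-o(1)<r_i\le f(\infty)-\eta$, the $z_i$ are bounded, and hence $\sqrt{\varepsilon_i}d_i\to0$. The right side of (7) is then at least
$$f_0(z_i)-o(1)+\tfrac12\big(\Lambda(f_0(z_i))+\eta e^{-z_i}-o(1)\big)d_i^2.$$
By the definition of $\Lambda$, this eventually exceeds $r_i$, a contradiction. Lemma VI.1(i) completes the proof of the claim.

**Step 3: The upper bound when $\kappa^*=0$.** In this case $\kappa_c$ is bounded and has bounded support. For large $A$, the set $\mathcal F$ therefore contains $A\sqrt{(x-\underline x)(\bar x-x)}$ if $\lambda>0$, and $A\sqrt{x-\underline x}+\beta(x-\underline x)$ if $\lambda=0$. These functions vanish at the finite endpoints of $I$.

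Let $\phi\in\mathcal F$, let $a+\nu x$ majorize $\phi$ on $I$, and let $\eta>0$. We show that for small $\varepsilon$,
$$W(x)\le\sqrt\varepsilon\,\big(a+3\eta+(\nu+2\eta)x\big)\qquad\text{for all }x\ge0.\tag{9}$$

We first smooth $\phi$. Let $E$ be the finite set of endpoints of the intervals $T_b$. For small $\zeta>0$ there is a continuous, compactly supported $j\ge0$ such that $\int_0^\infty tj(t)\,dt\le\eta$ and $j>\max_b\kappa_b^2/\eta$ within distance $2\zeta$ of $E$. The function
$$\chi(x)=2\eta+\int_0^\infty\min\{x,t\}j(t)\,dt$$
is nondecreasing, takes values in $[2\eta,3\eta]$, and has $\chi''=-j$.

Let $\tilde\phi:\mathbb R\to\mathbb R$ be the infimum of the affine majorants of $\phi$ with slope in $[-n,n]$. Take $n>|\nu|$ so large that $\tilde\phi=\phi$ at all points of $I$ at distance at least $\zeta$ from $E$. Convolve $\tilde\phi$ with a smooth symmetric probability density supported within $\min\{\zeta,\eta/n\}$ of zero. The result $\hat\phi$ is concave and Lipschitz, and $\tilde\phi-\eta\le\hat\phi\le\tilde\phi$. If $\lambda=0$, its slope is at least $\beta$.

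Set $\Phi=\hat\phi+\chi+\eta\log(1+x)$. Then $\Phi''<0$ and $\Phi(x)\le a+3\eta+(\nu+\eta)x$. Moreover,
$$\Phi>0\quad\text{and}\quad-2\Phi\Phi''>\kappa_b^2\qquad\text{on }T_b.\tag{10}$$
Within $2\zeta$ of $E$, this follows from $\Phi\ge\eta$ and the choice of $j$. At any other point of $T_b$, the convolution averages $\phi$ over a subinterval of $T_b$. By concavity, $-\hat\phi''$ is at least the corresponding average of $-\phi''$. The Cauchy–Schwarz inequality and (4) then give $-2\hat\phi\hat\phi''\ge\kappa_b^2$, and (10) follows.

Take $\Psi=\sqrt\varepsilon\,\Phi$ if $\lambda>0$. If $\lambda=0$, take
$$\Psi(x)=\sqrt\varepsilon\,(\Phi(x)-\beta x)+f(\sqrt\varepsilon x),$$
which has the form (8). In both cases $\Psi\le\sqrt\varepsilon(\Phi+\eta x)$. Also, $\Psi/\sqrt\varepsilon$ converges in $C^2$ on compact sets, to $\Phi$ and to $\Phi+\eta x$ respectively. It remains to exclude failing sequences.

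Suppose that $x_i\to\infty$. If $\lambda>0$, then $r_i\le C-\lambda x_i$, whereas the right side of (7) is at least $-C\sqrt{\varepsilon_i}(1+x_i)$. If $\lambda=0$, Step 2 gives an unbounded $T_b$ with $\kappa_b>0$, contrary to $\kappa^*=0$.

Suppose that $y_i\to y$. Then $r_i>o(1)+d_i^2/(C\sqrt{\varepsilon_i})$, which forces $d(y)=0$ and $r(y,b)\ge0$. Hence $x=|y|\in T_b$. By the arithmetic–geometric mean inequality, the right side of (7) is at least
$$\Big(\sqrt{-2\Phi(x)\Phi''(x)}-o(1)\Big)d_i.$$
By (10), this is eventually at least $\kappa_bd_i\ge r_i$. This proves (9).

**Step 4: The lower bound when $\kappa^*=0$.** We use a test-function argument familiar from viscosity solutions [17]. Suppose that $u_\varepsilon\to u$ uniformly near $x_0$, and that $u$ has a second-order Taylor expansion at $x_0$. Suppose also that, for a constant $R$ and a bounded centered random variable $Z$,
$$u_\varepsilon(x)\ge\varepsilon R+\delta\,\mathbb Eu_\varepsilon(x+\sqrt\varepsilon Z)\qquad\text{for }x\text{ near }x_0.\tag{11}$$
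Then
$$u(x_0)\ge R+\tfrac12u''(x_0)\,\mathbb EZ^2.\tag{12}$$
To see this, let $Q$ be the Taylor polynomial with its second derivative lowered by $\eta>0$. Then $u-Q$ has a strict local minimum at $x_0$. Points $x_\varepsilon$ that minimize $u_\varepsilon-Q$ to within $\varepsilon^2$ on a small neighborhood converge to $x_0$. At these points, (11) gives $\varepsilon u_\varepsilon(x_\varepsilon)\ge\varepsilon R+\frac12\delta\varepsilon Q''\mathbb EZ^2-\varepsilon^2$. Divide by $\varepsilon$, and let $\varepsilon$ and then $\eta$ tend to zero.

If $I$ is a single point, then $\phi_c=0$ and (6) is all we need. Otherwise let $u_\varepsilon=W/\sqrt\varepsilon$. On compact subintervals of $I$, these functions are bounded by (6) and (9). By Lemma IV.2(i), they are within $o(1)$ of their concave envelopes there. So every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges, locally uniformly in the interior of $I$, to a concave $u\ge0$. Extend $u$ continuously to $I$. We show that $u\in\mathcal F$.

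Let $x_0$ be an interior point of $T_b$ at which $u$ has a second-order expansion, as it does almost everywhere. Let $(y^1,b)$ be any control, and let $\sigma>0$. At $x$ near $x_0$, use
$$y=\sigma\sqrt\varepsilon\,y^1+(1-\sigma\sqrt\varepsilon)\,y^0,$$
where $(y^0,b)$ is silent, has $r=0$, and has its mass chosen so that $|y|=x$. The dynamic programming inequality gives (11) with $R=\sigma r(y^1,b)$ and $Z=\sigma\xi_{y^1}$. Optimizing (12) over $\sigma$ and $y^1$ gives $-2u(x_0)u''(x_0)\ge\kappa_b^2$. This proves (4).

If $\lambda=0$, we must also bound the slope of $u$. Put $\hat u_\varepsilon(z)=W(z/\sqrt\varepsilon)$. By (3), (6), and Lemma IV.2(i), a further subsequence converges locally uniformly on $(0,\infty)$ to a bounded, nonnegative, concave function $\hat u$. This function is nondecreasing, and $\hat u(0+)=0$ by (9).

A control with a resonant rule is available, with the same $r$ and $\xi$, at all larger states. So (12) gives $-\hat u''\ge\Lambda(\hat u)$ almost everywhere. Since $\hat u'\ge0$, this forces $\Lambda(\hat u(\infty))=0$. Multiplying by $2\hat u'$ and integrating yields $\hat u'(z)^2\ge2\int_{\hat u(z)}^\infty\Lambda$. Hence $\lim_{z\to0}\hat u(z)/z\ge\beta$.

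For $x_-<x$ in the interior of $I$, splitting $x$ between $x_-$ and $z/\sqrt\varepsilon$ gives
$$u(x)\ge u(x_-)+(x-x_-)\,\hat u(z)/z.$$
Letting $z\to0$ shows that $u'\ge\beta$.

Thus $u\in\mathcal F$. By (9), $u$ lies below every affine majorant of every $\phi\in\mathcal F$. So $u$ is the least element $\phi_c$ of $\mathcal F$, whatever the subsequence. At the finite endpoints of $I$ we have $\phi_c=0$, and (6) applies. Therefore $\liminf W(x)/\sqrt\varepsilon\ge\phi_c(x)$ on all of $I$.

**Step 5: Conclusion of part (i).** Step 4 and Lemma IV.3(ii) give $\liminf(V_\delta-v(\mu))/\sqrt\varepsilon\ge K$. The maximum defining $\pi K$ is a concave, upper semicontinuous function of the total $\sum_cm_cx_c$. By concave duality,
$$\pi K=\inf_\nu\Big\{\nu\pi+\sum_cm_c\sup_{x\in I_c}\big(\phi_c(x)-\nu x\big)\Big\}.$$
Apply (9) to every class with a nearly optimal $\nu$, and then apply Lemma IV.3(i). This gives the reverse inequality.

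**Step 6: The upper bound when $\kappa^*>0$.** Here $\lambda=0$. Fix $k>\kappa^*$ and $\eta>0$, and put $N=\ell/\sqrt\varepsilon$. For each class define
$$G(x)=k\sqrt\varepsilon\int_{\underline x}^x\sqrt{\log^+\frac N{1+t}}\,dt,$$
$$\Psi(x)=G(x)+f(\sqrt\varepsilon x)+\eta\sqrt{\varepsilon\ell}\,\big(1+\log(1+x)\big).$$
This has the form (8). Since $G$ is concave and $G'(\underline x)\sim k\sqrt{\varepsilon\ell/2}$, for small $\varepsilon$ and all $x\ge0$ we have
$$\Psi(x)\le k\sqrt{\varepsilon\ell/2}\,(x-\underline x)+2\eta\sqrt{\varepsilon\ell}\,(1+x).$$
By Lemma IV.3(i), it suffices to exclude failing sequences and then let $k\downarrow\kappa^*$ and $\eta\downarrow0$.

If $y_i\to y$, then $|y|\in T_b$ as in Step 3. In particular $|y|\ge\underline x$, so eventually $\Psi(x_i)\ge\frac\eta2\sqrt{\varepsilon_i\ell_i}$. Also $D\Psi(y_i)\ge\sqrt{\varepsilon_i\ell_i}\,d_i^2/C$. The right side of (7) is therefore at least $\sqrt{\ell_i}\,d_i/C$, which is eventually at least $r_i$.

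If $x_i\to\infty$, Step 2 gives $d_i/x_i\to0$ and $r_i\le\kappa^*d_i$. Since $G(N/2)\to\infty$ and $r_i\le C$, eventually $x_i\le N/2$. In this range,
$$DG(y_i)=-(\tfrac12+o(1))\,G''(x_i)\,d_i^2.$$
Using $G(x)\ge(x-\underline x)G'(x)$, we also have
$$-2G(x_i)G''(x_i)\ge k^2\varepsilon_i\,\frac{x_i-\underline x}{1+x_i}.$$
By the arithmetic–geometric mean inequality, the right side of (7) is at least $(k-o(1))d_i$. This is again a contradiction.

**Step 7: The lower bound when $\kappa^*>0$.** Fix $\eta\in(0,1)$. Choose a class and a control $(y^1,b)$ such that $T_b$ is unbounded and $r^1/d^1\ge(1-\eta)\kappa^*$, where $r^1=r(y^1,b)$ and $d^1=d(y^1)$. Let $(y^0,b)$ be silent with $r=0$, and put $M=\max\{|y^0|,|y^1|\}$.

Mix $y^1$ with $y^0$ and add a multiple of the resonant Stackelberg action. At every state $x\ge M$, and for every $\theta\in[0,1]$, this gives a control with reward $\theta r^1$ and increment $\theta\xi_{y^1}$.

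Fix $Z_0>0$, let $\sigma^2=2(1-\eta)\varepsilon\ell$, and define
$$Z_{t+1}=Z_t\big(1+\sigma\delta^t\xi_{y^1}(s_t)/d^1\big),\qquad\theta_t=\sigma\delta^tZ_t/d^1.$$
For small $\varepsilon$, $Z_t$ is a positive martingale. Start from $M+Z_0$, use $\theta_t$ until it first exceeds $1$, and use $\theta=0$ from then on. Up to that time the state is $M+Z_t$.

Let $\tilde P$ have density $Z_t/Z_0$ with respect to $P_c$ on the first $t$ signals. Under $\tilde P$, the increments of $\log Z_t$ are independent. Their means are $(\frac12+o(1))\sigma^2\delta^{2t}$, uniformly in $t$, and their variances are $O(\sigma^2\delta^{2t})$. The means add up to $(1-\eta+o(1))\ell/2$, and the variances add up to $O(\ell)$.

By Kolmogorov's inequality, $\sup_t\log Z_t\le(1-\eta/2)\ell/2$ with $\tilde P$-probability tending to one. On this event, $\sup_t\theta_t\le C\sqrt\ell\,\varepsilon^{\eta/4}<1$. Consequently
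$$W(M+Z_0)\ge\frac{r^1}{d^1}Z_0\,\varepsilon\sigma\sum_t\delta^{2t}\,\tilde P\big(\sup_j\theta_j\le1\big)\ge\big((1-\eta)^{3/2}-o(1)\big)\kappa^*Z_0\sqrt{\varepsilon\ell/2}.$$
Split a fixed $x>\underline x$ between $\underline x$ and $M+Z_0$. Letting $\varepsilon\to0$, then $Z_0\to\infty$, and then $\eta\to0$ gives
$$\liminf_{\varepsilon\to0}\frac{W(x)}{\sqrt{\varepsilon\ell/2}}\ge\kappa^*(x-\underline x).$$
Finally apply Lemma IV.3(ii). Give every class the odds $\underline x_c$, and assign the remaining mass $\pi-\sum_cm_c\underline x_c$ to the chosen class. ∎
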